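\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ER}{\widehat{\mathcal{R}}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ex}{\mathcal{E}_{\mathrm{ex}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Hypothesis Transfer with Convex Classification Losses:\\
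Optimal Excess Risk through Proximal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Hypothesis transfer learning} (HTL) corrects a given source predictor
using $n$ target observations. We ask what excess risk is achievable in binary
classification when the source has target risk at most $R$ and the correction
lies in a kernel ball of normalized radius $D$. For every convex surrogate
loss, we bound the minimax excess risk by an explicit two-variable supremum.
We prove a matching lower bound, with universal constants, once $D$ exceeds a
length scale of the loss. No smoothness, Lipschitz or boundedness condition is
placed on the loss. For the exponential loss the rate is
$\min\{R,D/\sqrt n\}$, whereas earlier bounds were logarithmic in $n$ or
exponential in $D$. For the hinge and softplus losses it is
$\min\{R,D\sqrt{R/n}\}$, uniformly in the smoothing parameter. These two rates
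are attained by ordinary regularized empirical risk minimization followed by a
scalar link that changes no predicted label. With the exponential loss, no
learner that only adds a kernel function to the source can attain the rate.
\end{abstract}

\section{Introduction}

A learner with few labels from a target task often has a predictor $h_S$
trained on another task, but not the data behind it. This is the setting of
\emph{hypothesis transfer learning} (HTL) \citep{KO13,KO17}. The usual
procedure adds to $h_S$ a function from a reproducing kernel Hilbert space
(RKHS), fitted by regularized empirical risk minimization (RERM). Three
quantities govern its accuracy: the sample size $n$, the target risk $R$ of the
source, and the size $D$ of the correction that is needed.

\citet{AS23} studied this procedure for five classification losses, in order
to compare how much each gains from a good source. Their Theorem~4.2 treats $D$
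as a constant. It bounds the expected excess risk by
$\mathcal O(R^{1/2}n^{-1/4})$ for the mean squared error (MSE) and the squared
hinge, by $\mathcal O(n^{-1/2})$ for the logistic and softplus losses, and, for
large $n$, by $\mathcal O((\sqrt R\wedge1)/\ln n)$ for the exponential loss.
They give no lower bounds.

Results from outside HTL improve some of these rates. If the derivative of the
loss is $\beta$-Lipschitz, stability arguments give
$\mathcal O(D\sqrt{\beta R/n}+\beta D^2/n)$; see \citet{SST10} and
\citet[Chapter~13]{SSBD14}. This covers the MSE, squared hinge and logistic
losses, and we claim no new order of upper bound for these three. For the
softplus loss with parameter $s$, one has $\beta\asymp1/s$, so the gain over
the Lipschitz rate $D/\sqrt n$ disappears when $s\le R$. The exponential loss
is neither smooth nor Lipschitz. Restricting it to a ball gives the order
$n^{-1/2}$, with a factor exponential in $D+\norm{h_S}_\infty$. Bounds based on
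self-concordance \citep{MOBR19} involve constants that can be exponentially
large as well. The same holds for bounds based on uniform stability, from
\citet{BE02} to the logarithm-free bounds of \citet{NN26}, since the stability
parameter itself carries this factor.

Another related subject is \emph{improper learning}. In logistic regression,
predictors outside the model avoid exponential constants that fast rates for
proper learners must contain \citep{HKL14,FKLMS18}. The methods closest to ours
are those of \citet{FW02} and \citet{MG22}. They consider the fit that each
possible label of the test point would produce, and choose a prediction that
competes with all of these fits. They apply this principle to the square and
logarithmic losses. We use the same principle, with a scalar proximal step in
place of each refit. In online classification, \citet{vdH20} similarly uses an
output map to absorb a stability term.

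\paragraph{Contributions}
We replace the loss-by-loss bounds of \citet{AS23} by a characterization of the
minimax excess risk for general convex losses
(Theorem~\ref{thm:minimax}). The upper bound holds for all $n$, $R$ and $D$.
The lower bound holds for all $n$ and $R$ when $D$ exceeds a length scale of
the loss, which is an absolute constant for the usual losses. In particular:
\begin{itemize}
\item For the exponential loss, linked RERM has excess risk at most
$D\sqrt{2/n}$, for every source hypothesis and every distribution. The minimax
rate is $\min\{R,D/\sqrt n\}$.
\item For the softplus and hinge losses, the minimax rate is
$\min\{R,D\sqrt{R/n}\}$, with no smoothness constant.
\item For the exponential loss without the link, we improve $1/\ln n$ to
$n^{-1/2}$, and show that the sample size must then be exponential in $D$.
\end{itemize}

\section{Background and Preliminaries}

This section fixes the statistical problem and the two algorithms we study. We
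write $\lesssim$ and $\asymp$ for inequalities up to universal constants.

\subsection{Hypothesis Transfer Learning}

The target sample consists of $n$ independent observations $Z_i=(X_i,Y_i)$ with
law $P$ on $\mathcal X\times\{-1,1\}$. A score $f:\mathcal X\to\rset$ has risk
$\risk[f]=\EE_{(X,Y)\sim P}\,\phi(Yf(X))$ and training error $\ER[f]$. The
learner is given a source hypothesis $h_S$ and a separable RKHS $\Hy$ with a
measurable kernel $k$. Two assumptions are in force throughout.

\begin{assumption}\label{ass:loss}
The loss $\phi:\rset\to[0,\infty)$ is convex, $\phi(0)>0$, and
$\inf_{t>0}\phi(t)=0$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
The kernel satisfies $k(x,x)\le\kappa$ for all $x$.
\end{assumption}

Every nonnegative, convex, classification calibrated loss \citep{BJM06}
satisfies Assumption~\ref{ass:loss} after its infimum is subtracted. The source
need not be bounded. For $B>0$, put $D=\sqrt\kappa B$. The excess risk of a
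data-dependent score $f$ is
\[
\ex(f)=\EE\,\risk[f]-\inf_{\norm h_k\le B}\risk[h_S+h].
\]
This is the excess risk of \citet{AS23} whenever $h\mapsto\risk[h_S+h]$ has a
minimizer $h^*$ over $\Hy$ with $\norm{h^*}_k\le B$. Our minimax upper bounds do
not need such a minimizer, and our lower bounds are proved on distributions
that have one.

\begin{definition}
For $R>0$, the \emph{minimax excess risk} is
\[
\MM=\MM_\phi(n,R,D)=\sup_{\mathcal X,k,h_S}\ \inf_{f}\
\sup_{P:\ \risk[h_S]\le R}\ex(f).
\]
The infimum is over all learners, which may be randomized and may know $k$,
$h_S$, $R$ and $B$.
\end{definition}

\subsection{Conditional Risks}

At an input where the label $-1$ has probability $p$, the risk of a score $t$
and the Bayes risk are
\[
C_p(t)=(1-p)\phi(t)+p\,\phi(-t),\qquad H(p)=\inf_{t}C_p(t).
\]
Let $t_*=\inf\{t>0:\phi(t)=0\}\in(0,\infty]$ and $\TT=[-t_*,t_*]\cap\rset$. For
$t<t_*$, let $a(t)>0$ be minus the right derivative of $\phi$ at $t$. For
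$|t|<t_*$, put
\[
m(t)=a(t)+a(-t),\qquad q(t)=\frac{a(t)}{m(t)},\qquad V(t)=a(t)\,a(-t).
\]
The score $t$ is optimal when $p=q(t)$, and $V(t)$ is then the variance of the
derivative of the loss with respect to the score. The \emph{length scale} of the
loss is
\[
L_\phi=\sup_{0\le t<t_*}\phi(t)/a(t).
\]
Finally, $\Phi(t)=\phi(-t)-\phi(t)$ is continuous and strictly increasing on
$\TT$. We write $\Phi^{-1}:\rset\to\TT$ for its inverse, extended by $\pm t_*$
outside $\Phi(\TT)$ when $t_*<\infty$.

\subsection{Working Framework}

For $\lambda>0$, set $\tau=\kappa/(2\lambda n)$. The RERM score of \citet{AS23}
is $\hat f=h_S+\hat h$, where
\begin{equation}\label{eq:rerm}
\hat h=\argmin_{h\in\Hy}\ \sum_{i=1}^n\phi\big(Y_i(h_S+h)(X_i)\big)
+n\lambda\norm h_k^2 .
\end{equation}
Let $\prox_\tau(z)=\argmin_u\{\tau\phi(u)+(u-z)^2/2\}$ and
$\psi_\tau=\phi\circ\prox_\tau$. For $\delta\in[0,1)$, \emph{linked RERM}
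returns $g\circ\hat f$, where
\begin{equation}\label{eq:link}
g(z)=\Phi^{-1}\Big(\frac{\psi_\tau(-z)-\psi_\tau(z)}{1-\delta}\Big).
\end{equation}

This is enough for the usual losses. For a general loss we use the Moreau
envelope
\[
e_\tau(z;x,y)=\min_{u:\,|u-h_S(x)|\le D}
\Big\{\phi(yu)+\frac{(u-z)^2}{2\tau}\Big\},
\]
which gives each observation its own slack coordinate, as in \citet{FS99}. Let
$\check f=h_S+\check h$, where $\check h$ solves \eqref{eq:rerm} with the $i$th
loss replaced by $e_\tau((h_S+h)(X_i);X_i,Y_i)$. \emph{Envelope RERM} returns
\begin{equation}\label{eq:envelope}
\tilde f(x)=\Phi^{-1}\Big(
\frac{e_{4\tau}(\check f(x);x,-1)-e_{4\tau}(\check f(x);x,1)}{1-\delta}\Big).
\end{equation}
Each algorithm solves one convex problem in $\Hy$. Given the fitted score,
prediction needs only scalar computations.

\section{Stability Analysis}

Hypothesis stability bounds the change in the loss when an observation is
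removed. For a steep loss this change can be very large. We keep track of the
direction in which the score moves, and undo the move by a proximal step.

\subsection{Proximal Stability}

The norm bound in the next lemma is the leave-one-out estimate of
\citet{Z03,Z04}. Proximal descriptions of leave-one-out scores also occur in
high-dimensional regression \citep{EBBLY13}.

\begin{lemma}\label{lem:move}
Let $\ell_j:\rset\to[0,\infty)$ be finitely many convex functions. Let $h$
minimize $\sum_j\ell_j(h(x_j))+n\lambda\norm h_k^2$ over $\Hy$, and let
$h^{\setminus i}$ minimize the same objective without its $i$th term. There are
$\gamma\in\partial\ell_i(h(x_i))$ and $\theta\in[0,\tau]$ such that
\[
h^{\setminus i}(x_i)=h(x_i)+\theta\gamma
\qquad\text{and}\qquad
\norm{h^{\setminus i}-h}_\infty\le\tau|\gamma|.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

Let $\ER_+$ be the training error of the solution of \eqref{eq:rerm} on $n+1$
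observations, with the penalty kept at $n\lambda\norm h_k^2$.

\begin{proposition}\label{prop:loo}
For a new observation $(X,Y)$,
\begin{align}
\EE\,\psi_\tau(Y\hat f(X))\le\EE\,\ER_+
&\le\inf_{h\in\Hy}\big\{\risk[h_S+h]+\lambda\norm h_k^2\big\},\label{eq:loo1}\\
\EE\,e_{4\tau}(\check f(X);X,Y)
&\le\inf_{\norm h_k\le B}\big\{\risk[h_S+h]+\lambda\norm h_k^2\big\}.
\label{eq:loo2}
\end{align}
\end{proposition}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

These inequalities have no stability remainder. Their left sides, however, are
losses of scores that depend on the unknown label.

\subsection{From Two Scores to One}

The next lemma, an equalizing argument in the spirit of \citet{FW02} and
\citet{MG22}, says when one score can serve for both labels.

\begin{lemma}\label{lem:link}
Let $A_1,A_{-1},\varepsilon\ge0$ and $\delta\in[0,1)$ satisfy
\begin{equation}\label{eq:linkcond}
(1-\delta)H(p)\le(1-p)A_1+pA_{-1}+\varepsilon\qquad\text{for all }p\in[0,1].
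\end{equation}
Then $t=\Phi^{-1}\big((A_{-1}-A_1)/(1-\delta)\big)$ satisfies
$(1-\delta)\phi(yt)\le A_y+\varepsilon$ for both $y\in\{-1,1\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:link}.\end{proof}

For linked RERM, we verify \eqref{eq:linkcond} under one further assumption.
Envelope RERM does not need it.

\begin{assumption}\label{ass:var}
There are $c_0,c_1\ge0$ such that $V(t)\le c_0+c_1H(q(t))$ for all $|t|<t_*$.
\end{assumption}

\begin{proposition}\label{prop:link}
Suppose that Assumption~\ref{ass:var} holds and that $\delta=\tau c_1<1$. Then
the link \eqref{eq:link} satisfies
\[
(1-\tau c_1)\,\phi(y\,g(z))\le\psi_\tau(yz)+\tau c_0
\qquad\text{for all }z\in\rset,\ y\in\{-1,1\}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:link}.\end{proof}

The usual stability bounds involve the square $a(t)^2$.
Assumption~\ref{ass:var} involves the product $a(t)a(-t)$, in which a large
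slope on one side is offset by a small slope on the other.

\subsection{Constants for Popular Losses}

\begin{proposition}\label{prop:table}
The losses in Table~\ref{tab} satisfy Assumptions~\ref{ass:loss}
and~\ref{ass:var} with the listed constants. For each of them $L_\phi\le3$, and
$g(z)$ has the sign of $z$ when $\delta=\tau c_1<1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:table}.\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{llccl}
\toprule
Loss&$\phi(t)$&$c_0$&$c_1$&Minimax rate\\
\midrule
Exponential&$e^{-t}$&$1$&$0$&$R\wedge(D/\sqrt n)$\\
Softplus, $0<s\le1$&$s\ln(1+e^{(1-t)/s})$&$0$&$1$&$R\wedge D\sqrt{R/n}$\\
Hinge&$(1-t)_+$&$0$&$1$&$R\wedge D\sqrt{R/n}$\\
Logistic&$\ln(1+e^{-t})$&$0$&$1/\ln2$&$R\wedge D\sqrt{R/n}$\\
MSE, squared hinge&$(1-t)^2$, $(1-t)_+^2$&$0$&$4$&$R\wedge D\sqrt{R/n}$\\
\bottomrule
\end{tabular}
\caption{Constants in Assumption~\ref{ass:var}, and the rates of
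Corollary~\ref{cor:popular}.}\label{tab}
\end{table}

\section{Generalisation Guarantees for HTL with Convex Losses}

We first bound the risk of linked RERM, and then determine the minimax excess
risk.

\subsection{Generalization Gap}

\begin{theorem}\label{thm:gap}
Suppose that Assumption~\ref{ass:var} holds, that $\delta=\tau c_1<1$, and that
$\risk[h_S]\le R$. Then
\[
\EE\,\risk[g\circ\hat f]-\EE\,\ER_+\le\frac{\tau(c_0+c_1R)}{1-\tau c_1}.
\]
If $\lambda$ is chosen so that $1/\tau=c_1+\sqrt{2n(c_0+c_1R)}/D$, then
\begin{equation}\label{eq:explicit}
\ex(g\circ\hat f)\le D\sqrt{\frac{2(c_0+c_1R)}{n}}+\frac{c_1D^2}{2n}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

The gap here is one-sided, and it compares the risk after the link with the
training error before it. For the exponential loss it is at most $\alpha/(2n)$,
where $\alpha=\kappa/\lambda$. The bound of \citet[Theorem~4.1]{AS23} for the
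unlinked score contains the factor $e^{2\alpha R}$ and depends on the largest
loss of $h_S$.

\medskip\noindent\textbf{Negative transfer.}
For the exponential loss, \eqref{eq:explicit} reads $\ex\le D\sqrt{2/n}$.
Neither this bound nor the tuning involves $R$ or $\norm{h_S}_\infty$. A poor
source therefore matters only through the size of the correction it requires.

\subsection{Excess Risk}

Suppose that a predictor could see the label and use one of two scores at
distance at most $b$. It would beat the Bayes risk by
\[
G(p,b)=H(p)-\inf_{|u-v|\le b}\big\{(1-p)\phi(u)+p\,\phi(-v)\big\},
\]
and its score would have variance at most $p(1-p)b^2$. The minimax risk is
determined by the trade-off between these two quantities.

\begin{definition}
The \emph{transfer modulus} of $\phi$ is
\[
\Omega=\Omega_\phi(n,R,D)=\sup_{0\le p\le1,\ 0\le b\le D}\
\frac{G(p,b)}{\max\big\{1,\ H(p)/R,\ np(1-p)b^2/D^2\big\}}.
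\]
\end{definition}

Since $G\le H$, and $G(1/2,b)>0$ for $b>0$, we have $0<\Omega\le R$. The
following is our main result.

\begin{theorem}\label{thm:minimax}
There is a universal constant $c>0$ such that the following holds for every
loss satisfying Assumption~\ref{ass:loss}.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $R,D>0$, we have $\MM\le8\,\Omega$. If
$\Omega\le R/8$, envelope RERM with $\lambda=2\Omega/B^2$ and
$\delta=2\Omega/R$ achieves this bound. Otherwise $h_S$ achieves it.
\item[(ii)] For all $n\ge1$, $R>0$ and $D\ge10L_\phi$,
\[
c\,\Omega_\phi(n,R,D)\ \le\ \MM_\phi(n,R,D)\ \le\ 8\,\Omega_\phi(n,R,D).
\]
\item[(iii)] Whether or not $L_\phi$ is finite, for all $R,\xi>0$ the same
inequalities hold with $D=\sqrt{n\xi}$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:minimax}.\end{proof}

The upper bound follows quickly from \eqref{eq:loo2}. The lower bound must turn
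the gain of a predictor that sees the label into the regret of a learner that
does not. Its main difficulty is that the Bayes score may jump, or be constant,
as $p$ varies. We handle this by selecting a scale at which the curvature of
$H$ is regular (Lemma~\ref{lem:local}). The hard instances use the linear
kernel on a finite set.

\begin{corollary}\label{cor:popular}
For each loss in Table~\ref{tab}, either $h_S$ or linked RERM, chosen from
$(n,R,D)$ alone, has excess risk at most
$\min\{R,\,2D\sqrt{(c_0+c_1R)/n}\}$. If $R\le1/2$ and $D\ge30$, then for every
$n\ge1$,
\[
\MM\asymp\min\Big\{R,\frac D{\sqrt n}\Big\}\ \text{ for the exponential loss},
\qquad
\MM\asymp\min\Big\{R,D\sqrt{\frac Rn}\Big\}\ \text{ for the others}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Thus, with the exponential loss, a small source risk gives no minimax gain once
$n\ge D^2/R^2$. With the other losses it gives a factor $\sqrt R$, even without
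smoothness. Both behaviours are part of a continuum, which also contains rates
slower than $n^{-1/2}$.

\begin{corollary}\label{cor:family}
For $\nu>0$ and $t\ge0$, let $\phi(t)=e^{-t}$ and
$\phi(-t)=1+(e^{\nu t}-1)/\nu$. If $R\le1$ and $D\ge10$, then up to constants
depending only on $\nu$, the minimax excess risk is
\[
\min\big\{R,\ D\sqrt{R^{1-\nu}/n}\big\}\ \text{ if }\nu\le1,
\qquad
\min\big\{R,\ (D^2/n)^{1/(1+\nu)}\big\}\ \text{ if }\nu\ge1 .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Our last result concerns the exponential loss without a link. Part (i) uses the
algorithm and the assumptions of \citet{AS23}. Part (ii) is analogous to the
obstruction of \citet{HKL14} for logistic regression.

\begin{proposition}\label{prop:raw}
Let $\phi(t)=e^{-t}$.
\begin{enumerate}
\item[(i)] Suppose that $h^*$ exists, $\norm{h^*}_k\le B$, and
$M=e^{\norm{h_S}_\infty+D}<\infty$. If $\lambda\ge\kappa M/\sqrt n$, then
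\[
\big|\EE\big[\risk[\hat f]-\ER[\hat f]\big]\big|
\le\frac{34\,\kappa M\,\risk[h_S]}{\lambda n}.
\]
For $\lambda=\kappa M/\sqrt n$, we have
$\ex(\hat f)\le(34\,\risk[h_S]+MD^2)/\sqrt n$.
\item[(ii)] Let $\mathcal X=[0,1]$, $k(x,x')=xx'$, $h_S=0$ and $B\ge2\ln(4n)$.
For every learner with values in $h_S+\Hy$, there is a distribution with
$\norm{h^*}_k\le B$ on which its excess risk is at least $1/15$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:raw}.\end{proof}

\begin{remark}[\textsc{the role of the link}]
For $B=2\ln(4n)$, part (ii) gives unlinked RERM a constant worst-case excess
risk, however $\lambda$ is chosen. Linked RERM has excess risk
$\mathcal O(\ln n/\sqrt n)$ on the same problems. Since the link preserves
signs, the difference lies entirely in the magnitude of the scores.
\end{remark}

\section{Conclusion}

One modulus of the loss determines, up to universal constants, the minimax
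excess risk of hypothesis transfer in binary classification. For the usual
losses, the standard algorithm attains it after a scalar change of its scores.
Our guarantees are in expectation, the tuning uses $B$ and in general $R$, and
the lower bounds are for the worst kernel and source. We leave open
high-probability versions, and the minimax rate for a fixed $D<10L_\phi$.

\appendix
\section{Preliminary Results}

This appendix contains the tools for the lower bound. We begin with some
consequences of convexity.

The loss is strictly decreasing up to $t_*$, so clipping a score to $\TT$
increases neither of its two losses. The functions $a$ and $q$ are
nonincreasing, and $q(-t)=1-q(t)$. Differentiating $C_p$ almost everywhere gives
\begin{equation}\label{eq:schervish}
C_p(t')-C_p(t)=\int_t^{t'}(p-q(r))\,m(r)\,dr\qquad(t,t'\in\TT),
\end{equation}
a form of the representation of \citet{S89}. Hence $t$ minimizes $C_{q(t)}$.
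For $0<p<1$, the function $C_p$ is coercive, so it has a minimizer $t\in\TT$. By
\eqref{eq:schervish} and the monotonicity of $q$, any such minimizer satisfies
\begin{equation}\label{eq:order}
q\ge p\ \text{ on }(-t_*,t),\qquad q\le p\ \text{ on }(t,t_*).
\end{equation}
The function $H$ is concave and symmetric about $1/2$, with $H(0)=0$ and
$H(1/2)=\phi(0)$. So $H$ is nondecreasing on $[0,1/2]$, and $H(p)/p$ is
nonincreasing. Finally, $\MM\ge0$: take a one-point space with $Y=1$ and let
$\phi(h_S)$ tend to zero.

The first lemma is a sparse version of Assouad's method
\citep[Chapter~2]{T09}.

\begin{lemma}\label{lem:assouad}
Let $0<p_0<p_1\le3/4$. Let $t_0,t_1\in\TT$ minimize $C_{p_0}$ and $C_{p_1}$
respectively, with $|t_0-t_1|\le D$. For an integer $N\ge2$, put $\pi=1/N$,
$\bar p=(1-\pi)p_0+\pi p_1$, and
\[
J=H(\bar p)-(1-\pi)H(p_0)-\pi H(p_1),\qquad S=C_{\bar p}(t_0),\qquad
K=\pi(t_0-t_1)^2\frac{(p_1-p_0)^2}{p_1}.
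\]
Then $t_1\le t_0$, and
\begin{equation}\label{eq:assouad}
\int_{t_1}^{t_0}\min\{(1-\pi)(q-p_0),\ \pi(p_1-q)\}\,m
\ \le\ J\ \le\ 128\,\MM\Big(1+\frac SR+\frac{nK}{D^2}\Big).
\end{equation}
The integrand is nonnegative. If $N=2$, one may take $S=C_{\bar p}(t_1)$
instead.
\end{lemma}

\begin{proof}
By \eqref{eq:order}, $t_1\le t_0$ and $p_0\le q\le p_1$ on $(t_1,t_0)$. By
convexity, $C_{\bar p}=(1-\pi)C_{p_0}+\pi C_{p_1}$ has a minimizer
$t\in[t_1,t_0]$. Then \eqref{eq:schervish} gives
\[
J=(1-\pi)\int_t^{t_0}(q-p_0)m+\pi\int_{t_1}^t(p_1-q)m,
\]
which proves the first inequality. If $t_0=t_1$ then $J=0$, so assume
$t_1<t_0$. Put
\[
d=\Big\lfloor\frac{D^2}{(t_0-t_1)^2}\Big\rfloor\ge\frac{D^2}{2(t_0-t_1)^2},
\qquad w=\frac1{\max\{1,\ 2S/R,\ 64nK/D^2\}}.
\]

\emph{The distributions.}
Use the linear kernel on the set formed by the origin and by orthogonal vectors
$x_{ij}$ of norm $\sqrt\kappa$, for $i\le d$ and $j\le N$. Fix $\eta\in(0,R/2]$.
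Set $h_S(x_{ij})=t_0$, and choose $h_S(0)$ with $\phi(h_S(0))\le\eta$. For
$\sigma\in\{1,\dots,N\}^d$, define $P_\sigma$ as follows. The origin has mass
$1-w$ and label $1$. Each $x_{ij}$ has mass $w/(dN)$, and its label is $-1$ with
probability $p_1$ if $j=\sigma_i$, and with probability $p_0$ otherwise.

Under each $P_\sigma$, we have $\risk[h_S]\le wS+\eta\le R$. Consider the
correction equal to $t_1-t_0$ at the points $x_{i\sigma_i}$ and to zero
elsewhere. It minimizes the risk over $\Hy$, and its squared norm is
$d(t_0-t_1)^2/\kappa\le B^2$.

\emph{Neighbouring distributions are close.}
Write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is
subadditive over products, and $\mathsf h$ bounds the total variation distance.
For the two label distributions,
\[
\mathsf h^2\le(p_1-p_0)^2\Big(\frac1{p_1}+\frac1{1-p_0}\Big)
\le\frac{4(p_1-p_0)^2}{p_1}.
\]
If $\sigma$ and $\sigma'$ differ in one coordinate, it follows that
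\[
\mathsf h^2(P_\sigma,P_{\sigma'})\le\frac{2w}{dN}\cdot\frac{4(p_1-p_0)^2}{p_1}
\le\frac{16wK}{D^2}\le\frac1{4n}.
\]
Thus $P_\sigma^n$ and $P_{\sigma'}^n$ are within total variation distance $1/2$.

\emph{The Bayes regret.}
Draw $\sigma$ uniformly and fix $(i,j)$. Let $Q_1$ and $Q_0$ be the laws of the
sample, together with the learner's random seed, given $\sigma_i=j$ and given
$\sigma_i\ne j$. By joint convexity of total variation, $Q_0\wedge Q_1$ has mass
at least $1/2$. If $f$ is the learner's score at $x_{ij}$, its expected excess
conditional risk there is
\[
(1-\pi)\,\EE_{Q_0}[C_{p_0}(f)-H(p_0)]+\pi\,\EE_{Q_1}[C_{p_1}(f)-H(p_1)]
\ge\int J\,d(Q_0\wedge Q_1)\ge J/2 .
\]
The origin contributes at least $-\eta$ to the excess risk. Summing over the
points gives $\MM\ge wJ/2-\eta$, and we let $\eta\to0$. If $N=2$, the same
argument applies with $h_S(x_{ij})=t_1$, since the optimal correction is again
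supported on $d$ points.
\end{proof}

For $0<p\le1/2$ and $b\ge0$, define
\[
\Lambda(p,b)=\MM\Big(1+\frac{H(p)}R+\frac{npb^2}{D^2}\Big).
\]
This is nondecreasing in both variables, and $\Lambda(p,b)/p$ is nonincreasing
in $p$. Therefore
\begin{equation}\label{eq:mono}
\frac{p\wedge p'}{p'}\,\Lambda(p',b)\le\Lambda(p,b)\qquad(0<p,p'\le1/2).
\end{equation}

The second lemma treats intervals on which $q$ is nearly constant. Its halving
procedure is a point-selection argument of the kind known as Hofer's lemma
\citep{HV92}.

\begin{lemma}\label{lem:local}
Suppose that $D\ge10L_\phi$. Let $0<p\le1/2$, and let $I\subset[0,t_*)$ be an
interval on which $p/2\le q\le p$. Then $p\int_Im\lesssim\Lambda(p,|I|)$.
\end{lemma}

\begin{proof}
\emph{A surrounding interval.}
Let $U=\{t\in(-t_*,t_*):0.4p\le q(t)\le1.1p\}\supset I$. On $U$, the odds
$q/(1-q)=a(t)/a(-t)$ vary by a factor of at most
$\frac{1.1}{0.4}\cdot\frac{0.8}{0.45}<5$. Since $a(t)$ is nonincreasing and
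$a(-t)$ is nondecreasing, each varies by a factor of at most $5$ on $U$. Hence
so does $m$.

For $0\le t<t'$ in $U$, convexity gives $(t'-t)a(t')\le\phi(t)$, so
$t'-t\le5\phi(t)/a(t)$. If $U$ contains some $t<0$, then
$0.45\le q(-t)\le q(t)$, so $U$ also contains $-t$ and $0$. Thus $U$ is bounded
for any loss, and $|U|\le10L_\phi\le D$.

\emph{Selecting a scale.}
We may assume that $W=\int_Im>0$. Let $\mu$ be the image under $q$ of the finite
measure $m(t)\,dt$ on $U$, and put $\omega=pW/2500$. The interval $[p/2,p]$ is
the union of $25$ closed intervals of radius $r=p/100$. One of them, with centre
$y$, satisfies
\begin{equation}\label{eq:heavy}
r\,\mu([y-r,y+r])\ge\omega .
\end{equation}
If $r\,\mu([y-2r,y+2r])>8\omega$, then one of the four closed quarters of
$[y-2r,y+2r]$ has mass at least $2\omega/r$. Replace $y$ by its centre and $r$
by $r/2$. This preserves \eqref{eq:heavy}, so the procedure stops, because $\mu$
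is finite. The successive intervals $[y-3r,y+3r]$ are nested, and hence lie in
$[0.4p,1.1p]$. At termination we have \eqref{eq:heavy} and
\begin{equation}\label{eq:light}
r\,\mu([y-2r,y+2r])\le8\omega .
\end{equation}

\emph{Applying Lemma~\ref{lem:assouad}.}
Take $p_0=y-2r$, $p_1=y+2r$ and $N=2$, with any minimizers $t_0,t_1\in\TT$. By
\eqref{eq:order},
\[
\{|q-y|\le r\}\subset[t_1,t_0],\qquad
(t_1,t_0)\subset\{p_0\le q\le p_1\}\subset U.
\]
So $t_0-t_1\le|U|\le D$, and \eqref{eq:assouad} and \eqref{eq:heavy} give
$J\ge\omega/2$. Since $\inf_Um\ge W/(5|I|)$, inequality \eqref{eq:light} gives
\[
t_0-t_1\le\frac{8\omega}r\cdot\frac{5|I|}W=\frac{2p|I|}{125\,r},
\qquad
K\le\frac12\Big(\frac{2p|I|}{125\,r}\Big)^2\frac{16r^2}{0.4p}\le p|I|^2.
\]
Also $S=C_y(t_1)\le H(p_1)/(1-p_1)\le1.1H(p)/0.45\le3H(p)$. Now
\eqref{eq:assouad} yields $\omega\lesssim\Lambda(p,|I|)$.
\end{proof}

\begin{lemma}\label{lem:global}
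Suppose that $D\ge10L_\phi$. Let $0<p\le1/2$ and $b\le D$. Let
$I\subset[0,t_*)$ be an interval of length at most $b$, with either $q\le p$
throughout $I$ or $q\ge p$ throughout $I$. Then
$\int_I(p\wedge q)\,m\lesssim\Lambda(p,b)$.
\end{lemma}

\begin{proof}
Passing to a subinterval that carries half of the integral, assume that
$I=[t_1,t_0]$ is compact. Put $p_0=q(t_0)$ and $p_1=q(t_1)$, so that
$0<p_0\le p_1\le1/2$. Cover $I$ by the three intervals
\[
I_0=I\cap\{q\le2p_0\},\qquad I_1=I\cap\{q\ge p_1/2\},\qquad
I_2=I\cap\{2p_0<q<p_1/2\}.
\]
Lemma~\ref{lem:local} applies to $I_0$ with parameter $p'=(2p_0)\wedge p_1$, and
to $I_1$ with $p'=p_1$. In both cases \eqref{eq:mono} gives
\[
\int_{I_l}(p\wedge q)\,m\le(p\wedge p')\int_{I_l}m
\lesssim\frac{p\wedge p'}{p'}\Lambda(p',b)\le\Lambda(p,b).
\]
It remains to treat $I_2$ when it is nonempty. Then $p_1>4p_0$.

If $q\le p$ on $I$, apply Lemma~\ref{lem:assouad} with $N=2$. On $I_2$, both
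$q-p_0$ and $p_1-q$ are at least $q/2$, so $J\ge\frac14\int_{I_2}qm$. Moreover,
$S=C_{\bar p}(t_1)\le2H(p_1)$ and $K\le p_1b^2$. Hence
$\int_{I_2}qm\lesssim\Lambda(p_1,b)\le\Lambda(p,b)$.

If $q\ge p$ on $I$, take $N=\lceil p_1/p_0\rceil$, so that
$p_0/(2p_1)\le\pi\le p_0/p_1$. On $I_2$, the minimum in \eqref{eq:assouad} is at
least $p_0/4$. Since $p_0\le\bar p\le2p_0$, we have
$S=C_{\bar p}(t_0)\le2H(p_0)$. Also $K\le\pi p_1b^2\le p_0b^2$. Hence
$p_0\int_{I_2}m\lesssim\Lambda(p_0,b)$. Multiply by $p/p_0$ and use
\eqref{eq:mono}.
\end{proof}

For the last lemma, let $\bar\phi(t)=\phi(t\wedge t_*)$. This function is
convex, nonincreasing, and at most $\phi$.

\begin{lemma}\label{lem:split}
Let $t\in\TT$ minimize $C_p$, let $b\ge0$, and put
$\Delta(r)=\bar\phi(r)-\bar\phi(r+b)$. Then
$G(p,b)\le(1-p)\Delta(t)+p\,\Delta(-t)$.
\end{lemma}

\begin{proof}
The function $\Delta$ is nonnegative and nonincreasing. By clipping,
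$\bar C(r)=(1-p)\bar\phi(r)+p\bar\phi(-r)$ is at least $H(p)$ for every $r$. If
$|u-v|\le b$, then
\[
(1-p)\phi(u)+p\phi(-v)\ge F:=(1-p)\bar\phi(v+b)+p\bar\phi(-v).
\]
If $v\ge t$, then $F=\bar C(v)-(1-p)\Delta(v)\ge H(p)-(1-p)\Delta(t)$. If
$v\le t-b$, then $F=\bar C(v+b)-p\Delta(-v-b)\ge H(p)-p\Delta(-t)$. Otherwise,
\[
F\ge(1-p)\bar\phi(t+b)+p\bar\phi(-t+b)=H(p)-(1-p)\Delta(t)-p\Delta(-t).\qedhere
\]
\end{proof}

\section{Technical Proofs of the Main Results}

\subsection{Proofs of Lemma~\ref{lem:move} and
Proposition~\ref{prop:loo}}\label{app:stab}

Let $F$ be the objective without its $i$th term. It is $2n\lambda$-strongly
convex. Optimality gives $0\in\partial F(h^{\setminus i})$ and
$-\gamma k(x_i,\cdot)\in\partial F(h)$ for some
$\gamma\in\partial\ell_i(h(x_i))$. With $\chi=h^{\setminus i}-h$, strong
monotonicity of $\partial F$ gives $2n\lambda\norm\chi_k^2\le\gamma\chi(x_i)$.
Therefore
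\[
\chi(x_i)^2\le\norm\chi_\infty^2\le\kappa\norm\chi_k^2\le\tau\gamma\,\chi(x_i).
\]
Both claims of Lemma~\ref{lem:move} follow.

For \eqref{eq:loo1}, fit \eqref{eq:rerm} on $n+1$ observations. Let $z_i'$ be
the margin of observation $i$, and let $z_i$ be its margin when it is left out.
By Lemma~\ref{lem:move}, $z_i\in z_i'+\theta\,\partial\phi(z_i')$ for some
$\theta\in[0,\tau]$. That is, $z_i'=\prox_\theta(z_i)$. Adding the inequalities
that express the optimality of $\prox_\theta(z_i)$ and $\prox_\tau(z_i)$ gives
$(\tau-\theta)(\psi_\tau(z_i)-\psi_\theta(z_i))\le0$. Thus
$\psi_\tau(z_i)\le\phi(z_i')$. Each $z_i$ has the law of $Y\hat f(X)$, so
averaging proves the first inequality. For the second, compare the minimizer
with a fixed $h$, divide by $n+1$, and take expectations.

For \eqref{eq:loo2}, fit the envelope loss on $n+1$ observations. Now let $z_i'$
and $z_i$ be the full and leave-one-out scores at $X_i$. Let $u_i$ attain the
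minimum in $e_\tau(z_i';X_i,Y_i)$. The envelope is convex and differentiable,
with derivative $(z_i'-u_i)/\tau$ at $z_i'$. Lemma~\ref{lem:move} gives
$|z_i-z_i'|\le|z_i'-u_i|$, so $|z_i-u_i|\le2|z_i'-u_i|$. Hence
\[
e_{4\tau}(z_i;X_i,Y_i)\le\phi(Y_iu_i)+\frac{(z_i-u_i)^2}{8\tau}
\le e_\tau(z_i';X_i,Y_i).
\]
If $\norm h_k\le B$, then $\norm h_\infty\le D$, so
$e_\tau((h_S+h)(x);x,y)\le\phi(y(h_S+h)(x))$. Average over $i$ and compare with
$h$ as before.\qed

\subsection{Proofs of Lemma~\ref{lem:link} and
Proposition~\ref{prop:link}}\label{app:link}

If $|t|<t_*$, then $(1-\delta)\phi(yt)-A_y$ has the same value for both labels.
Average it with weights $1-q(t)$ and $q(t)$. Since $C_{q(t)}(t)=H(q(t))$,
condition \eqref{eq:linkcond} shows that this value is at most $\varepsilon$. If
$t=t_*$, then $\phi(t)=0$ and $(1-\delta)\phi(-t)\le A_{-1}-A_1\le A_{-1}$. The
case $t=-t_*$ is symmetric. This proves the lemma.

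For the proposition, put $\varepsilon=\tau c_0$, $u=\prox_\tau(z)\wedge t_*$ and
$v=-(\prox_\tau(-z)\wedge t_*)$. Then $\phi(u)\le\psi_\tau(z)$ and
$\phi(-v)\le\psi_\tau(-z)$. It suffices to find $t$ such that
\begin{equation}\label{eq:both}
(1-\delta)\phi(t)\le\phi(u)+\varepsilon
\quad\text{and}\quad
(1-\delta)\phi(-t)\le\phi(-v)+\varepsilon .
\end{equation}
Indeed, this implies \eqref{eq:linkcond} with $A_y=\psi_\tau(yz)$, and
Lemma~\ref{lem:link} applies.

If $u\le v$, take $t=\max\{u,-t_*\}$. Then $u\le t\le t_*$ and
$-v\le-t\le t_*$, so \eqref{eq:both} holds by monotonicity.

Otherwise $-t_*\le v<u\le t_*$. Let $t\in(v,u)$. Since $t<\prox_\tau(z)$, the
optimality condition for the proximal point and the monotonicity of
$\partial\phi$ give $\prox_\tau(z)-z\le\tau a(t)$. Likewise
$\prox_\tau(-z)+z\le\tau a(-t)$. Thus $u-v\le\tau m(t)$. Write $q=q(t)$ and note
that $(1-q)a(t)=q\,a(-t)=V(t)/m(t)$. By convexity,
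\begin{align*}
(1-q)[\phi(t)-\phi(u)]+q[\phi(-t)-\phi(-v)]
&\le(1-q)a(t)(u-t)+q\,a(-t)(t-v)\\
&=\frac{V(t)}{m(t)}(u-v)\le\tau V(t)\le\varepsilon+\delta\,C_q(t).
\end{align*}
So at least one inequality in \eqref{eq:both} holds at each $t\in(v,u)$. The
first holds at $u$ and the second at $v$. The two inequalities therefore define
nonempty closed sets that cover $[v,u]$. By connectedness these sets meet.\qed

\subsection{Proof of Proposition~\ref{prop:table}}\label{app:table}

Assumption~\ref{ass:loss} is immediate. For the exponential loss, $V=1$ and
$L_\phi=1$. For the MSE and the squared hinge, $t_*=1$, $V(t)=4(1-t^2)$,
$H(q(t))=1-t^2$ and $L_\phi=1/2$.

The other three losses have $a\le1$. For $t\ge0$, concavity of $H$ gives
\[
V(t)=q(t)\,m(t)\,a(-t)\le2q(t)\le H(q(t))/\phi(0),
\]
and negative $t$ follow by symmetry. Here $\phi(0)=\ln2$ for the logistic loss,
and $\phi(0)\ge1$ for the hinge and softplus losses. The hinge loss has
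$L_\phi=1$. For the softplus loss, with $t\ge0$ and $x=e^{(1-t)/s}$,
\[
\phi(t)/a(t)=\phi(t)+s\ln(1+x)/x\le\phi(0)+s\le1+s\ln2+s\le3.
\]
The same computation gives $L_\phi\le1+\ln2$ for the logistic loss.

Since $g$ is odd, the claim about signs reduces to
$\psi_\tau(-z)>\psi_\tau(z)$ for $z>0$. For the exponential, logistic and
softplus losses, $\phi$ is strictly decreasing and $\prox_\tau$ is strictly
increasing. For the MSE and the squared hinge, $\psi_\tau=\phi/(1+2\tau)^2$. For
the hinge loss, $\psi_\tau(z)=(1-\tau-z)_+$ with $\tau<1$.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Propositions~\ref{prop:loo} and~\ref{prop:link} give
$(1-\tau c_1)\,\EE\,\risk[g\circ\hat f]\le\EE\,\ER_++\tau c_0$. Taking $h=0$ in
\eqref{eq:loo1} shows that $\EE\,\ER_+\le R$, and the first claim follows. Using
\eqref{eq:loo1} again, with $\lambda B^2=D^2/(2n\tau)$, we obtain
\[
\ex(g\circ\hat f)\le\frac{D^2}{2n\tau}+\frac{c_0+c_1R}{1/\tau-c_1}.
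\]
Substituting the stated value of $1/\tau$ gives \eqref{eq:explicit}.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Part (i).}
If $\Omega>R/8$, then $\ex(h_S)\le R\le8\Omega$. Otherwise $\delta\le1/4$ and
$\tau=D^2/(4n\Omega)$. The infimum in the definition of $G(p,b)$ is convex in
$b$, and $G(p,0)=0$. Hence $G(p,2b)\le2G(p,b)$.

Fix $x$ and $z$, and let $A_y=e_{4\tau}(z;x,y)$. Let $u$ and $v$ attain the
minima in $A_1$ and $A_{-1}$, and put $b=|u-v|/2\le D$. For every $p\in[0,1]$,
we have $(1-p)(u-z)^2+p(v-z)^2\ge4p(1-p)b^2$. Therefore
\begin{align*}
(1-p)A_1+pA_{-1}
&\ge H(p)-2G(p,b)+2\Omega\,\frac{np(1-p)b^2}{D^2}\\
&\ge H(p)-2\Omega\Big(1+\frac{H(p)}R\Big).
\end{align*}
The last step uses the definition of $\Omega$, with the maximum bounded by the
sum. This is \eqref{eq:linkcond} with $\varepsilon=2\Omega$.

Let $Q\le R$ be the right side of \eqref{eq:loo2}. Lemma~\ref{lem:link} and
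Proposition~\ref{prop:loo} give
$(1-\delta)\,\EE\,\risk[\tilde f]\le Q+2\Omega$. Consequently,
\[
\ex(\tilde f)\le\lambda B^2+\frac{2\Omega+\delta R}{1-\delta}
\le2\Omega+\frac{16}3\Omega\le8\Omega .
\]

\paragraph{Part (ii).}
Since $G(p,b)=G(1-p,b)$ and $G(0,b)=0$, it suffices to consider $0<p\le1/2$ and
$0\le b\le D$. We can choose a minimizer $t\in\TT$ of $C_p$ with $t\ge0$. In the
notation of Lemma~\ref{lem:split}, the relations $a(r)=q(r)m(r)$ and
$a(-r)\le m(r)$ give
\[
\Delta(t)=\int_t^{(t+b)\wedge t_*}qm,\qquad
p\,\Delta(-t)\le p\int_{(t-b)_+}^tm+p\int_0^{b\wedge t_*}qm .
\]
By \eqref{eq:order} and Lemma~\ref{lem:global}, the first two of these three
terms are $\lesssim\Lambda(p,b)$. By Lemma~\ref{lem:global} with parameter
$1/2$, and by \eqref{eq:mono}, the third is
$\lesssim p\,\Lambda(1/2,b)\le\Lambda(p,b)$. Lemma~\ref{lem:split} now gives
\[
G(p,b)\lesssim\Lambda(p,b)
\le4\,\MM\max\Big\{1,\ \frac{H(p)}R,\ \frac{np(1-p)b^2}{D^2}\Big\}.
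\]
Taking the supremum over $(p,b)$ yields $\Omega\lesssim\MM$.

\paragraph{Part (iii).}
With $D^2=n\xi$, the ratio that defines $\Omega$ does not depend on $n$. Its
supremum over all $p$ and all $b\ge0$ is at most $R$. Fix $(p,b)$ attaining half
of this supremum. For this pair, the proof of part (ii) applies
Lemma~\ref{lem:local} at most six times. It uses the condition $D\ge10L_\phi$
only to ensure that $|U|\le D$ in those applications. The sets $U$ are bounded
and do not depend on $n$. The proof therefore applies as soon as $\sqrt{n\xi}$
exceeds $b$ and the lengths of these sets.\qed

\subsection{Proofs of Corollaries~\ref{cor:popular}
and~\ref{cor:family}}\label{app:cor}

\paragraph{Upper bound in Corollary~\ref{cor:popular}.}
Put $\rho=D\sqrt{(c_0+c_1R)/n}$. If $R\le2\rho$, return $h_S$. Otherwise
$c_1D^2/n\le\rho^2/R\le\rho/2$, so the right side of \eqref{eq:explicit} is at
most $2\rho$.

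\paragraph{Lower bounds in Corollary~\ref{cor:popular}.}
Since $D\ge30\ge10L_\phi$, it suffices to bound $\Omega$ from below. The
inequality $L_\phi\le3$ implies $\bar\phi(t)\le\phi(0)e^{-t/3}$ for $t\ge0$.
Hence, for $b\le6$,
\[
G(1/2,b)\ge\phi(0)-\bar\phi(b/2)\ge\phi(0)\,b/12.
\]
Take $p=1/2$ and $b=\min\{6,\,2D\sqrt{\phi(0)/(nR)}\}$. As
$R\le1/2\le\phi(0)$, the denominator in the definition of $\Omega$ equals
$\phi(0)/R$. Thus $\Omega\ge Rb/12\gtrsim\min\{R,D\sqrt{R/n}\}$.

For the exponential loss, direct minimization gives $H(p)=2\sqrt{p(1-p)}$ and
$G(p,b)=H(p)(1-e^{-b/2})$. Choose $p$ with $H(p)=R$, and
$b=\min\{2,\,2D/(R\sqrt n)\}$. The denominator equals $1$, so
$\Omega\ge Rb/4=\frac12\min\{R,D/\sqrt n\}$.

\paragraph{Corollary~\ref{cor:family}.}
Here $L_\phi=1$, and constants may depend on $\nu$. For $t\ge0$, put $x=e^{-t}$.
Then $q(t)=1/(1+e^{(1+\nu)t})\asymp x^{1+\nu}$ ranges over $(0,1/2]$, and
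$H(q(t))\asymp x$. Moreover, $G(q(t),b)\asymp x(b\wedge1)$. For the lower
estimate, take $u=t+b$ and $v=t$. For the upper estimate, use $G\le H$, and note
that Lemma~\ref{lem:split} and convexity give $G\le2bV(t)/m(t)\le2bx$. Therefore
\[
\Omega\asymp\sup_{0<x,b\le1}\min\Big\{(x\wedge R)\,b,\ \frac{D^2}{nx^\nu b}\Big\}
=\sup_{0<x\le R}\min\Big\{x,\ D\sqrt{\frac{x^{1-\nu}}n}\Big\}.
\]
If $\nu\le1$, the supremum is attained at $x=R$. If $\nu\ge1$, it is attained at
$x=R\wedge(D^2/n)^{1/(1+\nu)}$.\qed

\subsection{Proof of Proposition~\ref{prop:raw}}\label{app:raw}

\paragraph{Part (i).}
Let $h_\lambda$ minimize $\risk[h_S+h]+\lambda\norm h_k^2$, and let
$\ell_\lambda(Z)=e^{-Y(h_S+h_\lambda)(X)}$. Comparison with $h^*$ and with $0$
gives $\norm{h_\lambda}_k\le B$, $\ell_\lambda\le M$ and
$\EE\,\ell_\lambda\le\risk[h_S]$. The gradient of the objective \eqref{eq:rerm}
at $h_\lambda$ is $\sum_j\zeta_j$, where $\zeta_j$ is the vector
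$-Y_j\ell_\lambda(Z_j)k(X_j,\cdot)$ minus its mean. Put
\[
\Xi=\frac{\sqrt\kappa}{2\lambda n}\Big\lVert\sum_{j=2}^n\zeta_j\Big\rVert_k .
\]
Since $\lambda\ge\kappa M/\sqrt n$, a second moment bound gives
$\EE\,\Xi\le1/2$, and changing one observation changes $\Xi$ by at most
$n^{-1/2}$. The bounded differences inequality \citep{McD89} then gives
$\EE\,e^{r(\Xi-\EE\Xi)}\le e^{r^2/8}$ for all $r$. Hence
$\EE\,e^{2\Xi}\le e^{3/2}$.

Let $\hat h'$ be the solution when $Z_1$ is replaced by an independent copy. By
strong convexity and $\norm{\zeta_1}_k\le2\sqrt\kappa M$, both $\hat h$ and
$\hat h'$ are within $\Xi+1$ of $h_\lambda$ in supremum norm. Their losses at
any $Z$ are therefore at most $e^{\Xi+1}\ell_\lambda(Z)$. Two applications of
Lemma~\ref{lem:move} give $\norm{\hat h-\hat h'}_\infty\le2\tau Me^{\Xi+1}$. So
their losses at $Z_1$ differ by at most $2\tau Me^{2\Xi+2}\ell_\lambda(Z_1)$.

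By exchangeability, the expectation of this difference is the expected
generalization gap. Since $\Xi$ is independent of $Z_1$, its absolute value is
at most $2e^{7/2}\tau M\,\risk[h_S]$. This proves the first claim. The second
follows from $\EE\,\ER[\hat f]\le\risk[h_S+h^*]+\lambda B^2$.

\paragraph{Part (ii).}
Write $h(x)=wx$, so that $\norm h_k=|w|$. Under $P_0$, let $X=1/B$, and let
$Y=-1$ with probability $1/(1+e^2)$. The risk is $\cosh(w/B-1)/\cosh1$, which is
minimized at $w=B$. Every $w\le B/2$ has excess risk at least
$(\cosh\frac12-1)/\cosh1>0.08$.

Let $P_1$ put mass $1/(2n)$ on the point $(1,-1)$ and follow $P_0$ otherwise.
Its risk is
\[
\Big(1-\frac1{2n}\Big)\frac{\cosh(w/B-1)}{\cosh1}+\frac{e^w}{2n}.
\]
The derivative is positive at $B$. It is negative at $-B$, because
$e^{-B}\le1/B$. So the minimizer lies in $[-B,B]$. The minimum is at most the
value $1$ taken at $w=0$. Every $w>B/2$ has risk at least $2$, and hence excess
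risk at least $1$.

Let $r$ be the probability under $P_0^n$ that the learner returns $w\le B/2$. As
measures, $P_1^n\ge(1-\frac1{2n})^nP_0^n\ge\frac12P_0^n$. The larger of the two
excess risks is therefore at least $\max\{0.08\,r,\ (1-r)/2\}\ge1/15$.\qed

\end{document}
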